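# ASYNCHRONOUS VISCOSITY ITERATION FOR EQUILIBRIUM PROBLEM SYSTEMS AND NONEXPANSIVE SEMIGROUPS: A SHARP TRICHOTOMY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity algorithm for a common solution of $k$ generalized equilibrium problems and $\ell$ nonexpansive semigroups in a Hilbert space. The constraints are visited in an arbitrary order, each infinitely often. The resolvent parameters stay in the usual compact range and the averaging windows tend to infinity. What can be guaranteed depends on the number $k+2\ell$. If $k+2\ell\le2$, an explicit condition on the step sizes is necessary and sufficient for strong convergence on all problems. If $k+2\ell=3$, this condition is no longer sufficient, but an explicit step size rule works for every order of visits. If $k+2\ell\ge4$, there are a problem and an order for which no vanishing, nonsummable step sizes give even weak convergence to a solution. Without semigroups, these failures cannot occur in finite dimension or with affine solution sets.

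*2020 Mathematics Subject Classification.* 47H09, 47H20, 47J25.

*Key words and phrases.* Generalized equilibrium problem, nonexpansive semigroup, viscosity approximation, unrestricted control.

## 1. Introduction

The anchored iteration of Halpern [10] and its viscosity versions [13, 14] are standard ways to obtain strong convergence to a distinguished solution. For a system of constraints, the usual convergence theorems treat all the constraints at every step, or visit them cyclically [3]. We ask whether such coordination is needed.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For $F:C\times C\to\mathbb R$ and $\psi:C\to H$, the generalized equilibrium problem [20] has the solution set
$$\mathrm{GEP}(F,\psi)=\{x\in C: F(x,y)+\langle\psi x,y-x\rangle\ge0\ \ \forall y\in C\}.$$
All bifunctions below satisfy:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

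(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

A nonexpansive semigroup $S=\{T(s):s\ge0\}$ consists of nonexpansive self-maps of $C$ with continuous orbits, such that $T(0)=I$ and $T(s+t)=T(s)T(t)$.

Plubtieng and Punpaeng [16] combined viscosity with the means $\frac1{s_n}\int_0^{s_n}T(s)\,ds$. Cianciaruso, Marino and Muglia [7] included one equilibrium problem. Cheraghi, Azhini and Sahebi [6] considered $k$ equilibrium problems and one semigroup. When their perturbation parameters $\beta_n,\epsilon_n$ are zero, their scheme is
$$w_n=\frac1k\sum_{i=1}^kT^{F_i}_{r_{n,i}}(x_n-r_{n,i}\psi_ix_n),\qquad x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)\frac1{s_n}\int_0^{s_n}T(s)w_n\,ds. \tag{1.1}$$
Each step has to wait for all $k$ resolvents and for an increasingly long mean.

For a single averaged map, $\alpha_n\to0$ and $\sum\alpha_n=\infty$ are the exact conditions for Halpern's iteration [10, 19]. Recently Sulaver [18] found sharp thresholds for vanishing resolvent parameters, allowing exceptional steps of finite total viscosity weight. Arbitrary orders have been studied mainly without viscosity. Unrestricted products of projections converge weakly for finitely many subspaces [1] and for three intersecting closed convex sets [9]. They need not converge in norm [11, 12].

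In this paper each step of (1.1) uses only some of the constraints, with no bound on the delays. Cut time into *rounds*, each ending as soon as every constraint has been used. Problems on the real line show that the sums of the $\alpha_n$ over the rounds must tend to zero and form a divergent series. For $k$ equilibrium problems and $\ell$ semigroups, Theorem 4.2 gives the following classification.

| $k+2\ell$ | Is this necessary condition sufficient for every schedule? | Does every schedule admit step sizes that work on all problems? |
|---|---|---|
| at most 2 | yes | yes |
| 3 | no | yes |
| at least 4 | no | no |

For $\ell=0$ the counterexamples are smooth convex minimization problems. They also yield four convex sets whose unrestricted projections do not converge weakly (Corollary 5.7).

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $P_C$ for the metric projection onto $C$. We use the demiclosedness principle: if $V:C\to C$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Vx_n\to0$, then $Vx=x$.

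**Definition 2.1.** A map $\psi$ is $\bar\alpha$-inverse strongly monotone, where $\bar\alpha>0$, if $\langle\psi x-\psi y,x-y\rangle\ge\bar\alpha\|\psi x-\psi y\|^2$ for all $x,y$.

**Lemma 2.2** ([8]). *For $r>0$ and $x\in H$ there is exactly one $u=T_r^Fx\in C$ such that $F(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The map $T_r^F$ is firmly nonexpansive.*

**Lemma 2.3.** *Let $\psi$ be $\bar\alpha$-inverse strongly monotone, let $0<b\le r\le a<2\bar\alpha$, and put $V_r=T_r^F(I-r\psi)$. Then $V_r$ is nonexpansive and $\mathrm{Fix}(V_r)=\mathrm{GEP}(F,\psi)$. There is $c>0$, independent of $r$, such that for $x\in C$ and $q\in\mathrm{GEP}(F,\psi)$,*
$$\|V_rx-q\|^2\le\|x-q\|^2-c\|x-V_rx\|^2,\qquad\|x-V_bx\|\le2\|x-V_rx\|.$$

**Proof.** These facts are standard. With $d=\psi x-\psi y$, Lemma 2.2 gives
$$\|V_rx-V_ry\|^2\le\|x-y\|^2-r(2\bar\alpha-r)\|d\|^2-\|(x-V_rx)-(y-V_ry)-rd\|^2.$$
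This proves nonexpansiveness and the first estimate. The fixed points are read off from the definition. Add the inequalities defining $u=V_rx$ and $u'=V_bx$, each tested at the other point. By (A2),
$$\|u'-u\|^2\le(b/r-1)\langle u'-u,u-x\rangle,$$
which gives the second estimate. □

**Lemma 2.4** ([17]). *Let $S$ be a nonexpansive semigroup on a bounded closed convex set $D\subset H$, and put $\sigma_tx=\frac1t\int_0^tT(s)x\,ds$. For every $h\ge0$,*
$$\lim_{t\to\infty}\sup_{x\in D}\|\sigma_tx-T(h)\sigma_tx\|=0.$$

**Lemma 2.5** ([22]). *Suppose $0\le e_{n+1}\le(1-\alpha_n)e_n+\alpha_nh_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$ and $\limsup h_n\le0$. Then $e_n\to0$.*

**Lemma 2.6** ([5, Chapters II and III]). *A monotone operator has a maximal monotone extension whose domain lies in the closed convex hull of the original domain. A maximal monotone operator with bounded domain is surjective. A maximal monotone operator $\mathcal M$ generates a nonexpansive semigroup on the closure of its domain, and every Lipschitz solution of $-x'\in\mathcal Mx$ is an orbit of that semigroup.*

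## 3. Viscosity iterative algorithm

Fix integers $k,\ell\ge0$ with $k+\ell\ge1$. A *problem* consists of $H$, $C$ and the following data.

- For $1\le i\le k$: a bifunction $F_i$, an $\bar\alpha_i$-inverse strongly monotone map $\psi_i$, and parameters $r_{n,i}$ in a compact subinterval of $(0,2\bar\alpha_i)$. Put $\Gamma_i=\mathrm{GEP}(F_i,\psi_i)$.
- For $k<i\le k+\ell$: a nonexpansive semigroup $S_i=\{T_i(s)\}$ on $C$. Put $\Gamma_i=\mathrm{Fix}(S_i)$.
- A bounded self-adjoint operator $A\ge\bar\delta I$, a $\rho$-contraction $f:C\to C$, and $\gamma>0$ with $\mu:=\bar\delta-\gamma\rho>0$.

We require $\Gamma=\bigcap_i\Gamma_i\ne\emptyset$. Since $A-\gamma f$ is Lipschitz and strongly monotone, there is a unique $z\in\Gamma$ with
$$\langle z^*,y-z\rangle\le0\quad\forall y\in\Gamma,\qquad z^*:=\gamma f(z)-Az. \tag{3.1}$$

A *schedule* consists of positive numbers $s_n\to\infty$ and nonempty sets $J_n\subset\{1,\dots,k+\ell\}$ of *active* constraints. Each constraint is active infinitely often, and at most one semigroup is active at any step. Put $I_n=J_n\cap\{1,\dots,k\}$.

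**Algorithm 3.1.** *Given $x_1\in C$ and $\{\alpha_n\}\subset[0,1)$, define*
$$\begin{cases}u_{n,i}=T^{F_i}_{r_{n,i}}(x_n-r_{n,i}\psi_ix_n),& i\in I_n,\\[2pt] w_n=\frac1{|I_n|}\sum_{i\in I_n}u_{n,i},\\[2pt] t_n=\frac1{s_n}\int_0^{s_n}T_i(s)w_n\,ds,& i\in J_n\setminus I_n,\\[2pt] x_{n+1}=P_C\big(\alpha_n\gamma f(x_n)+(I-\alpha_nA)t_n\big).\end{cases}$$
*Here $w_n=x_n$ if $I_n$ is empty, and $t_n=w_n$ if no semigroup is active.*

Write $t_n=W_nx_n$. The map $W_n:C\to C$ is nonexpansive and fixes every point of $\bigcap_{i\in J_n}\Gamma_i$.

Let $n_1=1$, and let $n_{j+1}$ be the least integer such that every constraint is active somewhere in $[n_j,n_{j+1})$. These intervals are the *rounds*. The *weight* of a set of steps is the sum of its $\alpha_n$. Let $a_j$ be the weight of round $j$. We consider three control conditions:

(C1) $a_j\to0$ and $\sum_ja_j=\infty$;

(C2) $\sum_j|a_{j+1}-a_j|<\infty$;

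(C3) the steps at which no semigroup is active have finite total weight.

Condition (C2) is Wittmann's condition [21], applied to rounds.

In the rest of this section we assume (C1), so that $\alpha_n\to0$. Put
$$\Phi(x)=\|x-z\|^2,\qquad d_n=\Phi(x_n)-\Phi(t_n)\ge0,\qquad h_n=\langle z^*,t_n-z\rangle.$$

**Lemma 3.2.** *There is $M$ such that*
$$\|x_n-z\|\le M,\qquad\|x_{n+1}-t_n\|\le M\alpha_n,\qquad|\Phi(x_{n+1})-\Phi(x_n)+d_n|\le2M^2\alpha_n, \tag{3.2}$$
*and, for large $n$,*
$$\Phi(x_{n+1})\le(1-2\mu\alpha_n)\Phi(x_n)+2\alpha_nh_n+M^2\alpha_n^2. \tag{3.3}$$

**Proof.** For large $n$ we have $\|I-\alpha_nA\|\le1-\alpha_n\bar\delta$. Hence
$$\|x_{n+1}-z\|\le(1-\mu\alpha_n)\|x_n-z\|+\alpha_n\|z^*\|,$$
and the iterates are bounded. Any common bound $M$ for $\|x_n-z\|$ and $\|\gamma f(x_n)-At_n\|$ gives (3.2). Moreover,
$$\Phi(x_{n+1})\le\Phi(t_n)+2\alpha_n\langle\gamma f(x_n)-At_n,t_n-z\rangle+M^2\alpha_n^2.$$
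The inner product is at most $\gamma\rho\Phi(x_n)-\bar\delta\Phi(t_n)+h_n$. This gives (3.3) once $2\bar\delta\alpha_n\le1$. □

A *block* is a finite union of consecutive rounds. Its *cost* is the sum of $\alpha_n+d_n$ over its steps. A sequence of blocks $\{B_m\}$ is *quiet* if $\min B_m\to\infty$ and the costs tend to zero.

A *position* $n$ in a quiet sequence is a choice of indices $n(m)\in B_m\cup\{1+\max B_m\}$. Each argument below uses finitely many positions. After passing to a subsequence, we may therefore assume that $x_{n(m)}\rightharpoonup v(n)$ for each of them. We may also assume that their order, and the sets of constraints active at and between them, do not depend on $m$.

**Lemma 3.3.** *Positions in a quiet sequence have the following properties. In P1 and P2, $n(m)\in B_m$.*

**P1.** *If equilibrium problem $i$ is active at $n$, then $v(n)\in\Gamma_i$. If $\ell=0$, then $v(n+1)=v(n)$.*

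**P2.** *If semigroup $S_i$ is active at $n$, then $v(n+1)\in\Gamma_i$.*

**P3.** *Let $n\le n'$, $v=v(n)$ and $v'=v(n')$. If $q\in C$ solves every constraint active in $[n,n')$, then $\langle v'-v,q-z\rangle\ge0$. In particular, if $v$ solves these constraints, then*
$$\Phi(v')\ge\Phi(v)+\|v'-v\|^2. \tag{3.4}$$

**Proof.** P1: By Lemma 2.3 and convexity of $\Phi$, the quantity $\|x_n-u_{n,i}\|^2$ is at most a constant times $d_n$ for $i\in I_n$. The second estimate of Lemma 2.3 and demiclosedness give $v(n)\in\Gamma_i$. If $\ell=0$, then (3.2) also gives $x_{n+1}-x_n\to0$.

P2: Apply Lemma 2.4 to the invariant set $\{x\in C:\|x-z\|\le M\}$. Then use demiclosedness and (3.2).

P3: By (3.2), $\Phi(x_{n'})-\Phi(x_n)\to0$ and $\|x_{n'}-q\|\le\|x_n-q\|+o(1)$. The identity
$$\|x-q\|^2-\Phi(x)=\|q-z\|^2-2\langle x-z,q-z\rangle$$
gives the first assertion. Taking $q=v$ gives (3.4). □

Comparisons of weak limits such as P3 are used for products of projections in [4, 9]. We apply them in four cases:

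(a) $\ell=0$ and $k\le2$;

(b) $\ell=1$, and every $I_n$ is either empty or equal to $\{1,\dots,k\}$;

(c) $\ell=0$ and $k=3$;

(d) $\ell=0$, and either $\dim H<\infty$ or every $\Gamma_i$ is an affine subspace.

Fix $\varepsilon>0$. A step $n$ is *bad* if $h_n>\varepsilon$ and, in case (b), the semigroup is active at $n$. A round is bad if it contains a bad step.

**Lemma 3.4.** *There is an integer $K$ with the following property. In cases (a), (b) and (d), no quiet sequence has at least $K$ bad rounds in each block. In case (c), the same holds for quiet sequences whose blocks have a bounded number of rounds, with $K$ independent of that bound.*

**Proof.** There is $\eta>0$ such that
$$\|v-z\|\le M,\quad\langle z^*,v-z\rangle\ge\varepsilon\quad\Longrightarrow\quad\max_i\operatorname{dist}(v,\Gamma_i)\ge\eta. \tag{3.5}$$
Otherwise weak compactness would give a point of $\Gamma$ violating (3.1). If $n$ is a position of bad steps, (3.5) applies to $v(n+1)$. Take an even integer $K>2M^2/\eta^2$, and suppose that a quiet sequence of the excluded kind exists.

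*Cases (a) and (b).* Consider a bad step $n$ which is not in the last round of its block. Let $i$ be a constraint active at $n$, chosen to be the semigroup in case (b). Then $v(n+1)\in\Gamma_i$.

The remaining constraints are equilibrium problems which are always active together. Let $n'\ge n+1$ be their next activation, or put $n'=n+1$ if there are no other constraints. The step $n'$ lies in the same round as $n$ or in the next one. Only $i$ is active in $[n+1,n')$, and $i$ is active at $n'-1$. Thus $v(n')\in\Gamma$ by P1 and P2. By (3.4) and (3.5),
$$\Phi(v(n'))\ge\Phi(v(n+1))+\eta^2.$$
Since $v(n')\in\Gamma$, (3.4) also shows that $\Phi$ is at least $\Phi(v(n'))$ at every later position. Apply this in the first, third, ..., $(K-1)$st bad rounds. We obtain $K\eta^2/2\le M^2$, a contradiction.

*Case (c).* We claim that positions $n\le n'$ in the same closed round $[n_j,n_{j+1}]$ satisfy
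$$\Phi(v(n'))\ge\Phi(v(n))+\tfrac12\|v(n')-v(n)\|^2. \tag{3.6}$$
By P1 we may assume $n<n'\le n_{j+1}-1$. At most two constraints are then active in $[n,n')$. If there is only one, use (3.4). Otherwise call them $1$ and $2$, with $1$ active at $n$. Let $n''\ge n$ be the first activation of $2$. By P1, $v(n)\in\Gamma_1$ and $v(n'')\in\Gamma_1\cap\Gamma_2$. Applying (3.4) on $[n,n'')$ and on $[n'',n')$ proves (3.6).

Every constraint is active in every round. By (3.5) and P1, a bad closed round therefore contains two positions whose limits are at distance at least $\eta$. So $\Phi(v(\cdot))$ never decreases across a round, and it increases by at least $\eta^2/2$ across a bad round. The number of rounds is bounded, so we may add these inequalities. Again $K\eta^2/2\le M^2$.

*Case (d).* We adapt the induction of [1]. We show that $v(n)=v(n')$ for all positions $n\le n'$, by induction on the size of the set $J$ of constraints active in $[n,n')$. If $J$ is empty, then $n=n'$.

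Write $v=v(n)$ and $v'=v(n')$, and let $i\in J$. Apply the induction hypothesis before the first activation of $i$ and after its last activation. By P1, both $v$ and $v'$ lie in $\Gamma_i$. In finite dimension, (3.2) gives $\Phi(v)=\Phi(v')$, so $v=v'$ by (3.4). In the affine case, use P3 with $q=z+v-v'$.

All positions thus have the same limit, which lies in $\Gamma$ by P1. This contradicts (3.5). □

## 4. Main results

**Theorem 4.1.** *Assume (C1). Algorithm 3.1 converges strongly to $z$ in cases (a) and (d), in case (b) under (C3), and in case (c) under (C2).*

**Proof.** Divide all sufficiently late rounds into consecutive blocks $B_1,B_2,\dots$ with weights in $[1,2]$. By (3.2), their costs have a common bound $M_1$. Fix $\varepsilon>0$. We show that the total weight of the bad rounds of $B_p$ tends to zero.

In cases (a), (b) and (d), Lemma 3.4 gives $\delta>0$ such that every sufficiently late block with at least $K$ bad rounds costs at least $\delta$. For large $p$, the block $B_p$ therefore has at most $K(M_1/\delta+1)$ bad rounds. Their weight tends to zero by (C1).

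In case (c), fix $L$. Cut $B_p$ into groups of $L$ rounds and a shorter remainder. By Lemma 3.4 and the cost bound, the number of groups with at least $K$ bad rounds is bounded as $p\to\infty$. These groups and the remainder have weight $o(1)$.

Within any group, each $a_j$ is at most the mean of the round weights plus their total variation in that group. Let $j_p$ be the first round of $B_p$. The bad rounds of $B_p$ then have total weight at most
$$\frac{2K}L+K\sum_{j\ge j_p}|a_{j+1}-a_j|+o(1).$$
Let $p\to\infty$ and then $L\to\infty$.

Using (C3) in case (b), we conclude that $\{n\in B_p:h_n>\varepsilon\}$ has weight tending to zero. This holds for every $\varepsilon$, and $\{h_n\}$ is bounded. Hence
$$\vartheta_p:=\sum_{n\in B_p}\big(2\alpha_n\max\{h_n,0\}+M^2\alpha_n^2\big)\to0.$$
Let $\Phi_p$ be the value of $\Phi(x_n)$ at the start of $B_p$. By (3.3), for large $p$ we have $\Phi_{p+1}\le e^{-2\mu}\Phi_p+\vartheta_p$, and $\Phi(x_n)\le\Phi_p+\vartheta_p$ on $B_p$. Therefore $x_n\to z$. □

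Call $\{\alpha_n\}$ *universal* for a schedule if $x_n\to z$ for every problem and every starting point.

**Theorem 4.2.** *Consider Algorithm 3.1 with $k$ equilibrium problems and $\ell$ semigroups.*

(i) *For every schedule, universal step sizes satisfy (C1).*

(ii) *If $k+2\ell\le2$, then for every schedule, step sizes are universal if and only if they satisfy (C1).*

(iii) *If $k+2\ell=3$, the following rule is universal for every schedule. Choose one step in round $j$, at which the semigroup is active if $\ell=1$. Put $\alpha_n=1/(j+1)$ at that step and $\alpha_n=0$ at the other steps of the round. However, there are a schedule and positive nonincreasing step sizes which satisfy (C1) and are not universal.*

(iv) *If $k+2\ell\ge4$, there are a schedule and a single problem with the following property. Whenever $\alpha_n\to0$ and $\sum\alpha_n=\infty$, no sequence generated by the algorithm converges weakly to a point of $\Gamma$. In particular, this schedule has no universal step sizes.*

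**Proof.** (i) Take $H=C=\mathbb R$, $A=I$, $\gamma=1$, $f\equiv1$ and $x_1=0$. Call a constraint trivial if $F_i=0$ and $\psi_i=0$, or if $T_i(s)=I$. If all constraints are trivial, then $z=1$ and $1-x_{n+1}=\prod_{m\le n}(1-\alpha_m)$. So $\sum\alpha_n=\infty$ is necessary.

Now make only constraint $i$ nontrivial. Take $F_i=0$, $\psi_i=I$ and $r_{n,i}=1$ if $i\le k$, and $T_i(s)=e^{-s}I$ otherwise. Then $z=0$, $x_n\in[0,1]$ and $x_{n+1}\ge\alpha_n$. So $\alpha_n\to0$. If $i$ is inactive in $[n_j,n_{j+1}-1)$, then
$$1-x_{n_{j+1}-1}\le\exp\big(-a_j+\alpha_{n_{j+1}-1}\big).$$
Thus $a_j\to0$ along such rounds. Every round has this property for some $i$, which proves (C1).

(ii) Use Theorem 4.1 in case (a), or in case (b) with $k=0$, where (C3) is automatic.

(iii) Here $(k,\ell)$ is $(3,0)$ or $(1,1)$. The rule satisfies (C1) and (C2), and also (C3) if $\ell=1$. So Theorem 4.1 applies. The counterexamples are given in Example 5.5.

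(iv) Example 5.6 treats $(k,\ell)=(4,0)$, $(2,1)$ and $(0,2)$. Every other pair with $k+2\ell\ge4$ dominates one of these. Add trivial constraints, and insert infinitely many steps at which each of them is active alone. At these steps $W_n=I$. Repeating the corresponding points $y_n$ of Example 5.6 preserves all the properties used there. □

**Remark 4.3.** When all constraints are active at every step, case (b) covers (1.1), with $P_C$ added to keep the iterates in $C$. It needs no condition on $r_{n+1,i}-r_{n,i}$ or $s_{n+1}-s_n$. The term $\epsilon_n$ of [6] can change the limit, since $\epsilon_n=\alpha_n$ replaces $A$ by $A+I$.

For $\ell=0$, part (i) and case (d) show that (C1) is the exact criterion both for finite-dimensional problems and for problems with affine solution sets. When $k\ge3$, neither class is enough to test universality.

For $k+2\ell\ge3$ we do not characterize the universal step sizes of each individual schedule. The counterexamples use rapidly growing delays or windows.

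## 5. Examples

In this section $A=I$, $\gamma=1$ and $f\equiv u\in C$. We take $F_i=0$ and $r_{n,i}=1$, and exactly one constraint is active at each step. The algorithm becomes
$$x_{n+1}=\alpha_nu+(1-\alpha_n)W_nx_n,$$
with $W_n=P_C(I-\psi_i)$ at an equilibrium step. Unless stated otherwise, $C=H$.

It will be enough to construct an approximate orbit without viscosity.

**Lemma 5.1.** *Let $0\in\Gamma$, and let $\{y_n\}\subset C$ be bounded with $\sum\|W_ny_n-y_{n+1}\|<\infty$.*

(i) *If $u$ is a sum of differences of weak cluster points of $\{y_n\}$, then $P_\Gamma u=0$.*

(ii) *Suppose that $P_\Gamma u=0$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and*
$$\limsup_{N\to\infty}\frac{\sum_{n\le N}\alpha_n\langle u,y_{n+1}\rangle}{\sum_{n\le N}\alpha_n}>0. \tag{5.1}$$
*Then for no starting point does $\{x_n\}$ converge weakly to a point of $\Gamma$.*

**Proof.** Put $\delta_n=\|W_ny_n-y_{n+1}\|$.

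(i) For $q\in\Gamma$ we have $\|y_{n+1}-q\|\le\|y_n-q\|+\delta_n$, so $\|y_n-q\|$ converges. This includes $q=0$, so $\langle y_n,q\rangle$ converges. Hence $u$ is orthogonal to $\Gamma$.

(ii) Weak convergence to a point of $\Gamma$ would give $\limsup\langle u,x_{n+1}\rangle\le0$. Since
$$\|x_{n+1}\|^2\le(1-\alpha_n)\|x_n\|^2+2\alpha_n\langle u,x_{n+1}\rangle,$$
Lemma 2.5 would give $x_n\to0$, and so $W_nx_n\to0$. Expanding $x_{n+1}-y_{n+1}=(W_nx_n-y_{n+1})+\alpha_n(u-W_nx_n)$, we obtain
$$\|x_{n+1}-y_{n+1}\|^2\le\|x_n-y_n\|^2-2\alpha_n\langle u,y_{n+1}\rangle+O(\delta_n)+o(\alpha_n).$$
Summation contradicts (5.1). □

We next show how to prescribe the weak behavior of such an orbit. A *program* in a Hilbert space $X$ is a bounded sequence of vertices $v_0,v_1,\dots$. Each transition $v_j\to v_{j+1}$ is declared to be a move, a discard or a jump. Moves and discards carry one of finitely many colors, each used infinitely often. We require the following.

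- For a *move*, there is a *defect* $\delta_j\ge0$ such that $\langle v_{j+1}-v_j,v\rangle\ge-\delta_j$ whenever $v$ is an endpoint of this transition or of a later transition of the same color. The defects are summable.
- For a *discard*, $v_j-v_{j+1}$ is orthogonal to all $v_l$ with $l>j$.
- For a *jump*, $\|v_{j+1}\|=\|v_j\|$.

The colors will be equilibrium problems, and the jumps will be semigroup means.

**Lemma 5.2.** *Let a program with at least one color be given, and put $H=X\oplus\ell^2$. For each color $i$ there is a convex function on $H$ whose gradient $\psi_i$ is $1$-inverse strongly monotone and vanishes at $0$. There are also a bounded sequence $\{y_n\}\subset H$ and a partition of the positive integers into consecutive finite intervals $\mathcal N_0,\mathcal N_1,\dots$, such that:*

1. *For $n\in\mathcal N_j$, the $X$-components of $y_n$ and $y_{n+1}$ lie on $[v_j,v_{j+1}]$. At $n=\min\mathcal N_j$, the $X$-component of $y_n$ is $v_j$. The $\ell^2$-components tend weakly to zero.*
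2. *If transition $j$ is a jump, then $\mathcal N_j=\{n\}$ and $y_{n+1}-y_n=v_{j+1}-v_j$.*
3. *Over the remaining indices, $\sum\|y_n-\psi_{i(n)}y_n-y_{n+1}\|<\infty$, where $i(n)$ is the color of the corresponding transition.*
4. *If transition $j$ is a move and $\bar n=\max\mathcal N_j$, then $y_{n+1}$ has $X$-component $v_{j+1}$ for $\bar n/2<n\le\bar n$.*

**Proof.** We first construct a polygon $Y_1,Y_2,\dots$ in $H$, replacing each transition by finitely many links which inherit its color. Every colored link will satisfy
$$\langle Y_{m+1}-Y_m,y-Y_{m+1}\rangle\ge0 \tag{5.2}$$
for $y=0$ and for all endpoints $y$ of later links of the same color.

Let $R=\sup\|v_j\|$. Between operations, the current point has the form $v+he$, where $v\in X$, $h\ge1$ and $e$ is the most recently used standard basis vector of $\ell^2$. Start with $v=v_0$ and $h^2=R^2+2+2\sum\delta_j$. All $\ell^2$-coordinates will be nonnegative.

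*Turns.* Suppose the current point is $v+w$, where $w\ne0$ is orthogonal to $v$, to the later vertices and to the unused basis vectors. Take an unused basis vector $e'$, an integer $N\ge2$ and $\theta=\pi/(2N)$. Pass through the points
$$v+\cos^\nu\theta\,\big(\cos(\nu\theta)w+\sin(\nu\theta)\|w\|e'\big),\qquad0\le\nu\le N.$$
The increment ending at point $\nu$ is a positive multiple of $-\sin(\nu\theta)w+\cos(\nu\theta)\|w\|e'$. It is orthogonal to that point and has nonnegative inner product with the remaining points of the turn. All subsequent points will be orthogonal to $w$ and have a nonnegative $e'$-coordinate. So (5.2) holds. The loss of squared norm is $(1-\cos^{2N}\theta)\|w\|^2$, which tends to zero as $N\to\infty$.

*Discards and jumps.* For a discard, make a turn with $v=v_{j+1}$ and $w=v_j-v_{j+1}+he$. For a jump, use one link and keep $he$ unchanged.

*Moves.* Put $d=v_{j+1}-v_j$ and divide $[v_j,v_{j+1}]$ into $N$ equal parts. For each part $[v,v']$, go from $Y=v+he$ to $Y'=v'+h'e$, where $h'\in[h/2,h]$ solves
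$$h'(h-h')=\frac{\langle d,v'\rangle+\delta_j}N.$$
The right side is nonnegative and $O(1/N)$, so $h'$ exists for large $N$. Then make a turn with $w=h'e$.

We have $\langle Y'-Y,Y'\rangle=-\delta_j/N$, which gives (5.2) for $y=0$. During the following turn, the $X$-component is $v'$ and the $e$-coordinate is at most $h'$, so (5.2) holds there. Any subsequent point $y$ of the same color has $e$-coordinate zero. Its $X$-component lies on this transition or a later one of that color. Hence $\langle Y'-Y,y\rangle\ge-\delta_j/N$, which is (5.2).

Finally,
$$\|Y\|^2-\|Y'\|^2=\frac{2\delta_j}N+\|Y'-Y\|^2=\frac{2\delta_j}N+O(N^{-2}).$$
With sufficiently fine subdivisions and turns, transition $j$ loses at most $2\delta_j+2^{-j-1}$ in squared norm, where $\delta_j=0$ if it is not a move. The norm never increases, and its square stays at least $R^2+1$. This maintains $h\ge1$ and completes the polygon.

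For a colored link, let $K_m$ be the set of all $y$ satisfying (5.2). It is a half-space or $H$. It contains $0$, and every point of $[Y_m,Y_{m+1}]$ projects onto $Y_{m+1}$. For a jump put $K_m=H$ and $N_m=1$.

Set $c_1=1/4$. Inductively, for a colored link choose a positive integer $N_m$ with
$$(1-c_m)^{N_m}\le2^{-m},\qquad N_m\ge\sum_{m'<m}N_{m'}.$$
In all cases put $c_{m+1}=\min\{c_m/2,\,2^{-m}/N_m\}$. Define
$$\psi_i=\sum_{m\text{ of color }i}c_m(I-P_{K_m}). \tag{5.3}$$
This is the gradient of the corresponding sum of the functions $\frac12c_m\operatorname{dist}(\cdot,K_m)^2$. It is a convex combination of zero and firmly nonexpansive maps, so it is $1$-inverse strongly monotone.

Let $\{y_n\}$ list, in order, the points
$$Y_{m+1}+(1-c_m)^\nu(Y_m-Y_{m+1}),\qquad0\le\nu<N_m.$$
Put $R'=\sup\|Y_m\|$. On a link $m$ of color $i$, the terms of (5.3) with smaller index vanish by (5.2). The term with index $m$ advances $\nu$ by one. The later terms have total norm at most $2c_{m+1}R'$. Including the final passage to $Y_{m+1}$, the errors on this link sum to at most
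$$2N_mc_{m+1}R'+2R'(1-c_m)^{N_m}\le2^{2-m}R'.$$
This proves property 3. Properties 1 and 2 follow from the construction, since each basis vector appears in only finitely many points. The last link of a move belongs to a turn, so the lower bound on $N_m$ gives property 4. □

The next lemma is the main construction. It uses three colors to remove the component along a fixed vector, again and again. The negative inner products that this creates are cancelled by very small auxiliary vectors, called tags, which circulate many times around a triangle.

**Lemma 5.3.** *There are a unit vector $g_0$ and a program with colors $1,2,3$ and no jumps, with the following properties. The program is a succession of finite cycles. Each cycle begins with the move $0\to g_0$ of color $2$, uses all three colors, and ends at $0$. Every vertex, and every increment of a move of color $2$ or $3$, has nonnegative inner product with $g_0$.*

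**Proof.** *Step 1: the underlying segments.* Normalized translates of $e^{-2x^2}$ give vectors $\Theta(t)\in L^2(\mathbb R)$ with $\langle\Theta(s),\Theta(t)\rangle=e^{-(s-t)^2}$. For $l\ge0$ put
$$\tau_l=\sum_{i=1}^l\frac1i,\qquad\lambda_l=\exp\Big(3\sum_{i=1}^l\frac1{i^2}\Big),\qquad g_l=\lambda_l\Theta(\tau_l).$$
Then $\Lambda=\sup\lambda_l$ is finite. Since
$$e^{-1/l^2}g_l-g_{l-1}=\lambda_{l-1}\big(e^{2/l^2}\Theta(\tau_l)-\Theta(\tau_{l-1})\big),$$
we have
$$\langle e^{-1/l^2}g_l-g_{l-1},g_{l'}\rangle>0\qquad(l\ge1,\ l'\ge l-1). \tag{5.4}$$
As $\tau_l\to\infty$, we can choose $1\le L_1<L_2<\cdots$ such that
$$\langle g_{L_p},g_l\rangle\le2^{-p}\qquad(l\ge L_{p+1}). \tag{5.5}$$
Enlarge $L^2(\mathbb R)$ to a Hilbert space $X_0$ containing vectors $b_1,b_2,\dots$ of norm $\Lambda$, orthogonal to each other and to $L^2(\mathbb R)$.

We use two kinds of oriented segments $[G,G']$, each with a parameter $\theta$:

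- the *trunk* segments $[g_{l-1},g_l]$, with $\theta=e^{-1/l^2}$;
- the *exits* $[g_{L_p}+2b_p,\,6b_p]$, with $\theta=1/2$.

List the trunk segments in their natural order, and insert exit $p$ immediately after the trunk segment ending at $g_{L_{p+1}}$. Denote this list by $[G_m,G_m']$, $m\ge1$, and let $m_p$ be the index of exit $p$. The list only orders the sizes of the tags. It is not the order of traversal. Put
$$D_m=\theta_mG_m'-G_m,\qquad D_m'=(1-\theta_m)G_m',$$
$$Z_m=\{sG_m+tG_m':s,t\ge0,\ \tfrac13\le s+t\le1\}.$$
For an exit, $D_{m_p}=b_p-g_{L_p}$. From this and (5.4) we see that:

- $\langle D_m,\cdot\rangle$ and $\langle D_m',\cdot\rangle$ have positive minima on the compact set $Z_m$;
- if $m<m'$ are both trunk indices, $\langle D_m,\cdot\rangle$ has a positive minimum on $Z_{m'}$.

Let $R$ bound the norms of all $D_m$ and of all points of the sets $Z_m$.

*Step 2: the tags.* There are two orthonormal sequences $\{\xi_m\}$ and $\{\zeta_m\}$ in a Hilbert space $X_1$ with
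$$\langle\zeta_m,\xi_{m'}\rangle=2^{-m-m'}\operatorname{sgn}(m-m'). \tag{5.6}$$
Indeed, define an operator $U$ on $\ell^2$ by letting $\langle Ue_m,e_{m'}\rangle$ be the right side. Its Hilbert–Schmidt norm is less than one. Take $\xi_m=(e_m,0)$ and $\zeta_m=(Ue_m,(I-U^*U)^{1/2}e_m)$.

Choose positive integers $N_1<N_2<\cdots$ successively, with $\varepsilon_m=N_m^{-2/3}$, so that:

(N1) $N_m\varepsilon_m^2\le\min\{\langle D_m,g\rangle,\langle D_m',g\rangle\}$ for $g\in Z_m$;

(N2) $2^{-m-m'}\varepsilon_{m'}\varepsilon_mN_m\ge R^2$ for $m'<m$;

(N3) $\varepsilon_m\le\langle D_{m'},g\rangle/N_{m'}$ for $g\in Z_m$, whenever $m'<m$ are both trunk indices;

(N4) $\varepsilon_m\sum_{m'<m}N_{m'}\le2^{-m}$.

This is possible because, as $N_m\to\infty$, we have $\varepsilon_m\to0$, $N_m\varepsilon_m^2\to0$ and $N_m\varepsilon_m\to\infty$.

*Step 3: the program.* Work in $X=X_0\oplus X_1$, and call the $X_1$-component of a vertex its tag. To *traverse* segment $m$, start at $G_m$ and repeat $N_m$ times the following three moves, in the order shown.

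| Color | Increment | Tags of the endpoints |
|---|---|---|
| 2 | $\varepsilon_m\xi_m$ | $0,\ \varepsilon_m\xi_m$ |
| 1 | $\varepsilon_m(\zeta_m-\xi_m)+D_m/N_m$ | $\varepsilon_m\xi_m,\ \varepsilon_m\zeta_m$ |
| 3 | $-\varepsilon_m\zeta_m+D_m'/N_m$ | $\varepsilon_m\zeta_m,\ 0$ |

The traversal ends at $G_m'$. Since $\theta_m\ge1/3$, all its vertices have $X_0$-components in $Z_m$.

Cycle $p$ consists of the following operations:

1. move from $0$ to $g_0$ with color $2$;
2. traverse the trunk as far as $g_{L_p}$;
3. move to $g_{L_p}+2b_p$ with color $2$;
4. traverse exit $p$;
5. pass from $6b_p$ to $0$ by a discard of color $2$.

The discard is allowed because $b_p$ never occurs again. The vertices are bounded, and their $X_0$-components are nonnegative combinations of the $g_l$ and $b_p$. The assertions about $g_0$ follow. It remains to estimate the defects.

*Step 4: the defects.* Moves of color $2$ have defect zero. Indeed, the $\xi_m$ are orthonormal, and all inner products among the $g_l$ and $b_p$ are nonnegative.

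For a move of color $3$ on segment $m$, the contribution from $X_0$ is nonnegative. The tag contributes only against a vertex with tag $\varepsilon_m\zeta_m$. It then contributes $-\varepsilon_m^2$, which is compensated by (N1). These moves also have defect zero.

Now test a move of color $1$ on segment $m$ against an endpoint of a move of color $1$ on segment $m'$. Let $g\in Z_{m'}$ be the $X_0$-component of that endpoint. If $m'=m$, the inner product is at least $\langle D_m,g\rangle/N_m-\varepsilon_m^2\ge0$. If $m'\ne m$, then (5.6) gives the same value for both possible tags:
$$\frac{\langle D_m,g\rangle}{N_m}+2^{-m-m'}\varepsilon_m\varepsilon_{m'}\operatorname{sgn}(m-m'). \tag{5.7}$$
This is nonnegative for $m'<m$ by (N2). It is nonnegative for trunk indices $m<m'$ by (N3). Two possibilities remain.

First, the move may be on the trunk in cycle $p$, and the later vertex on an exit $p'\ge p$. The first term of (5.7) is nonnegative by (5.4), and the second is at least $-\varepsilon_{m_p}$. By (N4), the trunk moves of cycle $p$ have total defect at most $2^{-m_p}$.

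Second, we may have $m=m_p<m'$. By (5.5) and the ordering of the list, $\langle D_m,g\rangle\ge-2^{-p}$. So (5.7) is at least $-2^{-p}/N_m-\varepsilon_{m+1}$. By (N4), the moves on exit $p$ have total defect at most $2^{-p}+2^{-m_p-1}$.

Both bounds are summable in $p$. □

**Lemma 5.4.** *There are a nonexpansive semigroup on $L^2(\mathbb R)$ fixing $0$, pairwise orthogonal vectors $\omega_0,\omega_1,\dots$ of norm $2$, and numbers $\bar s_p\ge2^p$ such that*
$$\Big\|\frac1{\bar s_p}\int_0^{\bar s_p}T(s)\omega_0\,ds-\omega_p\Big\|\le2^{-p}\qquad(p\ge1).$$

**Proof.** Let $\chi$ be the positive multiple of $\max\{1-|x|,0\}$ with norm $2$. Put $\tau(s)=\log\log(e+s)$ and $\omega(s)=\chi(\cdot-\tau(s))$. This curve is $C^1$, with constant norm and bounded derivative.

The inner product of two translates of $\chi$ is a nonincreasing function of their separation. Since $\tau$ is increasing and concave, $\|\omega(s+h)-\omega(s'+h)\|$ is nonincreasing in $h$. Differentiating at $h=0$, and using $\langle\omega,\omega'\rangle=0$, shows that
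$$\{(\omega(s),-\omega'(s)):s\ge0\}\cup\{(0,0)\}$$
is monotone. Its range is bounded. By Lemma 2.6, applied to the inverse, it has a maximal monotone extension defined everywhere. The resulting semigroup fixes $0$ and has $\omega$ as an orbit.

For $0<\lambda\le1$ we have $\tau(s)-\tau(\lambda s)\to0$ as $s\to\infty$. By dominated convergence,
$$\frac1s\int_0^s\omega(t)\,dt-\omega(s)\to0.$$
Put $\omega_0=\omega(0)$ and $\omega_p=\omega(\bar s_p)$. If $\bar s_p$ increases fast enough, the estimate holds and the supports are disjoint. □

In the examples below we apply Lemma 5.2 and activate at step $n$ the constraint belonging to its transition. By property 1, every vertex that occurs infinitely often is a weak cluster point of $\{y_n\}$.

**Example 5.5.** *For $(k,\ell)=(3,0)$ and $(1,1)$, there are a problem, a schedule and positive nonincreasing step sizes satisfying (C1), such that no sequence generated by the algorithm converges weakly to a point of $\Gamma$.*

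**Proof.** For $(3,0)$, use the program of Lemma 5.3 and $u=g_0$.

For $(1,1)$, take $X=L^2(\mathbb R)$ and $u=\omega_0$. With a single color, let cycle $p$ be
$$0\xrightarrow{\ \text{move}\ }\omega_0\xrightarrow{\ \text{jump}\ }\omega_p\xrightarrow{\ \text{discard}\ }0.$$
The defects are zero. Extend the semigroup of Lemma 5.4 by the identity on $\ell^2$, and use the window $\bar s_p$ at the $p$th jump.

In both cases $\sum\|W_ny_n-y_{n+1}\|<\infty$ and $\langle u,y_n\rangle\ge0$. Both $0$ and $u$ are weak cluster points, so $P_\Gamma u=0$.

Let $\bar n_p$ be the last index of the first move of cycle $p$, and put $\bar n_0=0$. That move starts at the vertex $0$, so property 4 implies $\bar n_{p-1}\le\bar n_p/2$. Define
$$\alpha_n=\frac1{(p+1)(\bar n_p-\bar n_{p-1})}\qquad(\bar n_{p-1}<n\le\bar n_p).$$
This sequence is nonincreasing, and the $p$th interval has weight $1/(p+1)$. Every interval after the first activates all the constraints. So each round meets at most two intervals, and (C1) holds.

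By property 4, $\langle u,y_{n+1}\rangle\ge1$ on at least half of each interval. Hence (5.1) holds, and Lemma 5.1 applies. □

**Example 5.6.** *The conclusion of Theorem 4.2(iv) holds for $(k,\ell)=(4,0)$, $(0,2)$ and $(2,1)$.*

**Proof.** In each case we construct $\{y_n\}$ as in Lemma 5.1, with $P_\Gamma u=0$ and $\langle u,y_n\rangle\ge1$ for all $n$. Then (5.1) holds for every nonsummable sequence of step sizes.

*The case $(4,0)$.* Use two copies of the program of Lemma 5.3 in $X\oplus X$. In the second copy, rename color $1$ as $4$. Start at $(0,g_0)$, and for $p=1,2,\dots$ do the following:

1. make the first move of cycle $p$ in the first copy, reaching $(g_0,g_0)$;
2. finish cycle $p$ in the second copy, reaching $(g_0,0)$;
3. make the first move of cycle $p+1$ in the second copy, reaching $(g_0,g_0)$;
4. finish cycle $p$ in the first copy, reaching $(0,g_0)$.

While one copy runs, the other rests at $g_0$. Colors $1$ and $4$ each occur in only one copy. The only new tests therefore pair an increment of a move of color $2$ or $3$ with $g_0$, and these inner products are nonnegative. The discarded vectors are orthogonal to $g_0$. Thus we again have a program.

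Put $u=(g_0,g_0)$. Its inner product with every vertex is at least $1$. Also
$$u=[(g_0,g_0)-(g_0,0)]+[(g_0,g_0)-(0,g_0)],$$
so $P_\Gamma u=0$ by Lemma 5.1(i).

*The case $(0,2)$.* Let $C=Q$ be the closed positive quadrant of $\mathbb R^2$. In polar coordinates, let both semigroups preserve the radius and act on the angle by
$$T_1(s):\theta\mapsto\max\{\theta-s,0\},\qquad T_2(s):\theta\mapsto\min\{\theta+s,\pi/2\}.$$
They do not increase the angle between two points, so they are nonexpansive. We have $\Gamma=\{0\}$.

Activate them alternately, starting with $S_1$, and take $s_n=2^n$. Let $y_n$ alternate between $(0,1)$ and $(1,0)$, starting with $(0,1)$. The active semigroup reaches $y_{n+1}$ in time $\pi/2$ and stays there. Hence $\|W_ny_n-y_{n+1}\|\le\pi2^{-n}$. Take $u=(1,1)$.

*The case $(2,1)$.* In $X=\mathbb R^2\oplus L^2(\mathbb R)$ put
$$v=(1,0,0),\qquad v'=(1,1,\omega_0/2),\qquad v''=(0,1,\omega_0).$$
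Let cycle $p$ be
$$v\xrightarrow{\ \text{move, color }1\ }v'\xrightarrow{\ \text{move, color }2\ }v''\xrightarrow{\ \text{jump}\ }(1,0,\omega_p)\xrightarrow{\ \text{discard, color }1\ }v.$$
The increment $v'-v$ has nonnegative inner product with every vertex. Also $\langle v''-v',v'\rangle=0$ and $\langle v''-v',v''\rangle=2$. So this is a program with zero defects.

Take $C=Q\times L^2(\mathbb R)\times\ell^2$. It contains every $y_n$, so the projection $P_C$ does not increase the errors at equilibrium steps. Let the semigroup be the product of $T_1$ above, the semigroup of Lemma 5.4, and the identity. With the windows $\bar s_p$, the errors at the jumps are summable.

Finally, $u=(1,1,0)=(v'-v)+(v'-v'')$ has inner product at least $1$ with every vertex. Lemma 5.1(i) gives $P_\Gamma u=0$. □

**Corollary 5.7.** *There are four closed convex sets with a common point in a separable Hilbert space, one of them a subspace, and a sequence of successive projections onto them which uses each set infinitely often and does not converge weakly.*

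**Proof.** Use the system with $k=3$ from Example 5.5. Along $\{y_n\}$, the functional $\langle g_0,\cdot\rangle$ takes each of the values $0$ and $1$ infinitely often. The errors are summable and the maps $I-\psi_i$ are nonexpansive. The exact orbit started at a sufficiently late $y_n$ therefore stays within $1/4$ of $\{y_n\}$, and does not converge weakly.

Now use Pierra's product space [15]. Put $c_0=1-\sum_{m\ge1}c_m>0$. Let $\mathbf H$ be the space of sequences $(x_m)_{m\ge0}$ in $H$ with finite squared norm $\sum c_m\|x_m\|^2$, and let $D$ be the subspace of constant sequences. For $i=1,2,3$ put
$$C_i=\{(x_m)\in\mathbf H:x_m\in K_m\text{ for every link }m\text{ of color }i\}.$$
All four sets contain $0$. Identify $D$ with $H$. By (5.3), $P_DP_{C_i}=I-\psi_i$ on $D$, which proves the claim. □

**Remark 5.8.** By [9], four is the least possible number in Corollary 5.7. The weak convergence question for finitely many convex sets is stated as open in [4]. We make no claim about work on that question since then.

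The turns in Lemma 5.2 use the known fact that many small projections can rotate a vector with almost no loss of norm [11, 12]. The separated time scales in (5.3), and the escaping orbit in Lemma 5.4, are in the spirit of Baillon's example [2].
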